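# ARCING WITH FEW WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An arcing algorithm reweights the training set at every step. Adaboost uses many different weights. The algorithm of Ji and Ma only keeps or drops each instance, and Breiman[1997] had to smooth it to prove convergence. We ask how many distinct weights arcing needs. Suppose that each classifier has weighted error at most $\varepsilon<1/2$ and that each step uses at most $L$ distinct nonzero weights. Then the smallest training error that a vote can guarantee is $(\varepsilon/(1-\varepsilon))^{2L}$, up to factors depending only on $\varepsilon$, however many steps are taken. This determines the number of weights needed to fit $N$ instances to within an additive constant. The same kind of law holds for every threshold on the edge. If the classifiers come from $T$ exact minimizations over an ensemble of VC-dimension $d$, then $d/\log T$ takes the place of $N$. Keeping and dropping may give essentially no boosting: after $T$ steps, $\lfloor\varepsilon N\rfloor-T$ instances can still be wrong.

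## 1. Introduction

### 1.1 Background

Breiman[1997] put the known arcing algorithms into one framework. Each reweights the training set, gets a classifier with small weighted error, and gives it a vote. In this way it drives down a function of the edge, the share of the vote that is wrong at an instance.

One algorithm fit only "almost". The random hyperplane method of Ji and Ma[1997] keeps, with equal weights, the instances that have been misclassified too often, and drops the rest. To get a convergence proof, Breiman replaced this jump from zero to one by a smooth rise.

The smoothing looks like a technical convenience. We ask whether it is one, and more generally: *how many different values must the weights take for arcing to work?*

### 1.2 Examples

Call the distinct nonzero weights used at a step its *levels*. Let $k(n)$ be the number of times that instance $n$ is misclassified in the first $t$ steps.

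Example 1. Adaboost (Freund and Schapire[1997]). There can be $2^t$ levels. With a constant step size $\Delta$ the weights are proportional to $e^{\Delta k(n)}$, and there can be $t+1$.

Example 2. Random Hyperplanes. The weights are proportional to $I(k(n)>\alpha t)$, so there is one level. In the smoothed version the number of levels can grow in proportion to $t$.

Example 3. Majority of Three (Schapire[1990]). The second step balances the instances that the first classifier gets right against those it gets wrong. Two levels take the error from $\varepsilon$ to $3\varepsilon^2-2\varepsilon^3$.

### 1.3 Earlier Results

Lower bounds for boosting usually count classifiers (Freund[1995], Grønlund, Larsen and Mathiasen[2019], Alon et al.[2023]). Smooth boosting limits the size of the largest weight (Domingo and Watanabe[2000], Servedio[2003]), but not the number of values. In practice, small weights are trimmed (Friedman, Hastie and Tibshirani[2000]) and gradients are rounded at random to a few bits (Shi et al.[2022]). That work shows that coarse weights often do well. We know of none that determines how coarse they can be.

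The closest results concern one level and come from other fields. A family of sets can cover a large part of every subset and still have no good fractional cover. The family of Schreier[1930] is the classical example, and Dvořák, Ossona de Mendez and Wu[2020] give examples from graphs. With one level, our construction in Section 5 is essentially a Schreier family. It is also known that the conditional gradient method, of which normalized arcing is a case, can fail on functions with corners (Nesterov[2018]). These results indicate that one level is too few. They do not say how many are enough.

### 1.4 Our Study

Section 2 gives the framework. Section 3 states the main result, that each added level divides the attainable error by an explicit factor. Section 4 gives an algorithm that gains this factor, and Section 5 shows that none gains more. Section 6 treats exact minimization over a fixed ensemble. Section 7 gives a sharp answer for one level, and Section 8 has concluding remarks.

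## 2. Framework and Levels

Let $P$ be the uniform distribution on a training set $\mathbf X$ of $N$ instances. A classifier enters only through its error set $e\subset\mathbf X$. For non-negative votes $\mathbf c=\{c_m\}$ summing to one, put

$$\text{edge}(\mathbf c)(n)=\sum_m c_m I(n\in e_m),\qquad \text{top}(\mathbf c)=\max_n \text{edge}(\mathbf c)(n).$$

For two classes, counting ties as errors, the training error is $P(\text{edge}(\mathbf c)\ge 1/2)$.

**Definition 2.1** *An $\varepsilon$-learner is a rule that, given a probability $Q$ on $\mathbf X$, returns a classifier with $Q(e)\le\varepsilon$.*

The bottom edge of an ensemble $H$ is $\phi^*=\min_{\mathbf c}\text{top}(\mathbf c)=\max_Q\min_m Q(e_m)$ (Breiman[1997], Theorem 2.2). So minimizing the $Q$-error over $H$ is an $\varepsilon$-learner exactly when $\phi^*\le\varepsilon$.

**Definition 2.2** *An algorithm uses $L$ levels if each $Q$ that it gives the learner takes at most $L$ distinct nonzero values. A level set is the set of instances sharing one of these values.*

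The values are arbitrary and can change from step to step. The algorithm may be randomized. Its output is a convex combination of the classifiers it has received. We call it an arcing algorithm if each unnormalized vote is fixed before the next step. All of our upper bounds use arcing algorithms. The lower bounds of Sections 5 and 6 also allow the votes to be chosen at the end.

## 3. The Worth of a Level

Fix $0<\varepsilon<\phi<1$ and let

$$\Lambda(x)=\log(1-\varepsilon+\varepsilon e^x).$$

This function is strictly convex. The ratio $\Lambda(x)/x=\int_0^1\Lambda'(sx)\,ds$ rises from $\varepsilon$ to 1 on $x>0$, with positive derivative. So the equation

$$\Lambda(\Delta)=\phi\Delta \tag{3.1}$$

has one positive root $\Delta=\Delta(\varepsilon,\phi)$, and it is a smooth function of $(\varepsilon,\phi)$.

**Theorem 3.1** *There is a constant $C=C(\varepsilon,\phi)$ such that for every $L\ge1$:*

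*i) An arcing algorithm with $L$ levels and equal votes reaches $P(\text{edge}(\mathbf c)\ge\phi)\le Ce^{-\Delta L}$ within $CL^2$ steps, for every $N$ and every $\varepsilon$-learner.*

*ii) If $N\ge Ce^{\Delta L}$, there is an $\varepsilon$-learner against which every algorithm with $L$ levels, taking any number of steps, has $P(\text{edge}(\mathbf c)\ge\phi)\ge e^{-\Delta L}/C$. For two classes and $\phi\le1/2$, this holds even if the negations of the classifiers may also vote.*

*In particular, the number of levels needed to guarantee $\text{top}(\mathbf c)<\phi$ is $(\log N)/\Delta+O(1)$.*

For $\phi=1/2$, (3.1) is a quadratic equation in $e^{\Delta/2}$. It gives $e^\Delta=\beta^2$, where $\beta=(1-\varepsilon)/\varepsilon$ is the Adaboost multiplier. So the best training error is of order $\beta^{-2L}$.

Table 1. Levels Needed for Each Tenfold Reduction in Training Error

| $\varepsilon$ | .10 | .25 | .40 | .45 | .49 |
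|---|---|---|---|---|---|
| $\log 10/(2\log\beta)$ | .52 | 1.05 | 2.84 | 5.74 | 28.8 |

We will need the tangent to $\Lambda$ at $\Delta$. Put $\delta=\Lambda'(\Delta)-\phi$ and $\kappa=\delta\Delta$. Then $0<\delta<1-\phi$, and

$$\Lambda(x)\ge(\phi+\delta)x-\kappa\quad\text{for all }x. \tag{3.2}$$

## 4. The Ramp Algorithm

### 4.1 Description

Take $\varepsilon<\alpha<\phi$ and $a=\Delta(\varepsilon,\alpha)$. Let $f(x)=e^{ax}$ for $x\le0$, and $f(x)=1+ax$ for $x\ge0$.

**Ramp Algorithm**

*After $t$ steps let $x_t(n)=k(n)-\alpha t+2-L$. Drop instance $n$ if $x_t(n)<\alpha+1-L$. Otherwise give it weight*

$$w(n)=f(x_t(n)+1-\alpha)-f(x_t(n)-\alpha).$$

*Call the learner with $Q$ proportional to $w$, or with $Q=P$ if every instance was dropped. Give the classifier vote one and repeat.*

All instances with $x_t\ge\alpha$ have weight $a$. The numbers $x_t(n)$ differ by integers, so they take at most $L-1$ values in $[\alpha+1-L,\alpha)$. Hence there are at most $L$ levels. For $L=1$ this is the Ji-Ma rule with its threshold shifted by less than one misclassification.

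### 4.2 Convergence

**Theorem 4.1** *Let $T\ge L/(\phi-\alpha)$ be an integer. At some step $t$ with $T\le t<2T$,*

$$P(\text{edge}(\mathbf c)\ge\phi)\le\frac{3e^{-a(L-2)}}{a(\alpha-\varepsilon)}.$$

proof: By the choice of $a$, $\varepsilon e^{a(1-\alpha)}+(1-\varepsilon)e^{-a\alpha}=1$. Since $f(x)$ is a concave function of $e^{ax}$, Jensen's inequality gives

$$\varepsilon f(x+1-\alpha)+(1-\varepsilon)f(x-\alpha)\le f(x). \tag{4.1}$$

For $x\ge\alpha$ both arguments on the left are in the linear part of $f$, and the left side equals $f(x)-a(\alpha-\varepsilon)$.

For an instance that is kept, $f(x_{t+1})=f(x_t-\alpha)+w(n)I(n\in e)$. The learner guarantees $\sum_{n\in e}w(n)\le\varepsilon\sum_n w(n)$. So the sum of $f(x_{t+1})$ over the kept instances is at most the sum of the left sides of (4.1) at $x=x_t(n)$.

Put $\lambda=e^{-a(L-2)}$. A dropped instance has $x_{t+1}<2-L$. Since $f(x)\le e^{ax}$, it has $f(x_{t+1})\le\lambda$. Writing $E$ for the average over instances,

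$$Ef(x_{t+1})\le Ef(x_t)-a(\alpha-\varepsilon)P(x_t\ge\alpha)+\lambda.$$

Sum over $t<2T$, and use $f\ge0$ and $f(x_0)\le\lambda$. This gives

$$a(\alpha-\varepsilon)\sum_{t=T}^{2T-1}P(x_t\ge\alpha)\le(2T+1)\lambda\le 3T\lambda.$$

If $t\ge T$ and $k(n)\ge\phi t$, then $x_t(n)\ge2>\alpha$. The smallest term of the sum gives the result.

To get Theorem 3.1 i), take $\alpha=\phi-(\phi-\varepsilon)/(2L)$ and stop when the bound is met. Then $a\ge\Delta-O(1/L)$, the product $a(\alpha-\varepsilon)$ is bounded away from zero, and $T=O(L^2)$ suffices.

Comments: i) Holding $\alpha$ fixed near $\phi$ costs a small percentage more levels and takes only $O(L)$ steps. ii) The ingredients are known. Equation (3.1) is what Breiman's analysis of arc-u1 gives for a constant step $\Delta$. Weights that are differences of a potential come from Freund[1995] and Schapire[2001]. The cap on the weights comes from Domingo and Watanabe[2000]. The new point is that this exponent cannot be improved.

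## 5. The Lower Bound

The learner will fix an order on the instances. It errs on every dropped instance and on the first $\varepsilon$ fraction of every level set. We measure its errors by $\mu(dx)=dx/x$.

### 5.1 One Level Set

**Lemma 5.1** *Let $S\subset[1,\infty)$ be a finite union of bounded intervals. Let $S_0$ be the leftmost part of $S$ having $\varepsilon$ times its length. Then $\mu(S_0)\ge\Lambda(\mu(S))$.*

proof: Let the point $r$ separate $S_0$ from $S_1=S\setminus S_0$. Put $u=\mu(S_0)$ and $v=\mu(S_1)$. The longest subset of $(0,r]$ with $\mu$-measure $u$ is $[re^{-u},r]$. The shortest subset of $[r,\infty)$ with $\mu$-measure $v$ is $[r,re^v]$. The lengths of $S_0$ and $S_1$ are in the ratio $\varepsilon:1-\varepsilon$, so

$$(1-\varepsilon)(1-e^{-u})\ge\varepsilon(e^v-1).$$

This rearranges to $e^u\ge1-\varepsilon+\varepsilon e^{u+v}$.

### 5.2 One Block

Take integers

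$$n_1\ge\frac{6}{\varepsilon\,\delta\,\min(1,\kappa)^2},\qquad n_2=\lceil n_1e^{\Delta L+2}\rceil. \tag{5.1}$$

A *block* $B$ is a set of instances numbered $n_1,\dots,n_2-1$. Identify instance $n$ with the interval $[n,n+1)$. Then $\mu(n)\le1/n$ and $\mu(B)\ge\Delta L+2$. Also $\sum_{n\in B}\mu(n)^2\le\int_{n_1}^\infty x^{-2}dx=1/n_1$.

**Lemma 5.2** *Given weights on $B$ with at most $L$ levels, let $e$ consist of the instances of weight zero and the first $\lceil\varepsilon|S|\rceil-1$ instances of each level set $S$. Then $\mu(e)\ge\phi\mu(B)+\delta$.*

proof: For a level set $S$, write $S_0=S\cap e$ and $S_1=S\setminus e$. We claim that

$$\mu(S_0)\ge(\phi+\delta)\mu(S)-\kappa-\frac1{\varepsilon\kappa^2}\sum_{n\in S}\mu(n)^2. \tag{5.2}$$

If $\mu(S_1)\le\kappa$, this holds because $\phi+\delta<1$. Suppose that $\mu(S_1)>\kappa$, and let $r$ be the first instance of $S_1$. Then $S_0\cup\{r\}$ contains the leftmost $\varepsilon$ fraction of $S$. By Lemma 5.1 and (3.2),

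$$\mu(S_0)+1/r\ge(\phi+\delta)\mu(S)-\kappa.$$

Now $\varepsilon|S|\le|S_0|+1\le r$. By the Cauchy-Schwarz inequality,

$$\kappa^2<\mu(S_1)^2\le\frac r\varepsilon\sum_{n\in S}\mu(n)^2.$$

This bounds $1/r$ and proves (5.2).

Add (5.2) over the level sets, and add the instances of weight zero, all of which are in $e$. The result is

$$\mu(e)\ge\phi\mu(B)+\delta\,(\mu(B)-\Delta L)-\frac1{\varepsilon\kappa^2n_1}\ge\phi\mu(B)+2\delta-\delta.$$

### 5.3 Proof of Theorem 3.1 ii)

Take the smallest $n_1$ allowed by (5.1), so that $n_2=O(e^{\Delta L})$. Cut $\mathbf X$ into as many blocks as possible. Given a $Q$ with at most $L$ levels, the learner uses the error set of Lemma 5.2 in each block and is right on the leftover instances. It errs on less than an $\varepsilon$ fraction of each level set, so $Q(e)<\varepsilon$. Given any other $Q$, it returns a perfect classifier.

In each block, every classifier that the algorithm receives has $\mu(e)\ge\phi\mu(B)$. So for any votes, the $\mu$-average of the edge over the block is at least $\phi$. Each block therefore contains an instance with edge at least $\phi$. This proves the first assertion.

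Now let $\phi\le1/2$ and allow negations. We arrange that both $e$ and its complement are large. Give instance $n\in B$ the integer mass $q(n)=\lceil n_2\mu(n)/\delta\rceil$. Enlarge the block by $n_2$ or $n_2-1$ extra instances of mass one, so that the total mass $|q|$ is even. On the extra instances, apply the rule of Lemma 5.2 separately. Then

$$q(e)\ge\phi\,n_2\mu(B)/\delta+n_2\ge\phi\,\big(n_2\mu(B)/\delta+2n_2\big)\ge\phi|q|.$$

By (5.1), $n_1\ge6/(\varepsilon\delta)$ and $n_1\ge6/(\varepsilon\Delta)$. The first inequality shows that no mass exceeds $\varepsilon n_2/6+1$. The second shows that $\varepsilon n_2\ge\varepsilon n_1\Delta L\ge6L$. The set $e$ contains at least $\varepsilon n_2-1-L\ge\varepsilon n_2/6+1$ extra instances. These have mass one, so they fill all gaps, and every integer from 0 to $q(e)$ is the mass of a subset of $e$.

Let the learner err only on a subset of mass $\lceil\phi|q|\rceil$. This is at most $|q|/2$. Both the classifier and its negation now have error mass at least $\phi|q|$. The averaging argument applies as before, with blocks of size at most $2n_2$.

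Comments: i) The constants are polynomial in the advantage. Let $\phi=1/2$ and $\varepsilon=1/2-\gamma\ge1/4$. Then $\delta=\gamma$, and $3/16\le\Lambda''\le1/4$ on $[0,\Delta]$. The proofs give $C=O(\gamma^{-5})$. So zero training error takes $(\log N+O(\log(1/\gamma)))/\Delta$ levels, and $\Delta\sim8\gamma$ as $\gamma\to0$.

ii) A fixed number $j$ of layers of majority voting still requires order $\log N$ levels. If such a classifier is right at an instance, then multiplying the votes along its paths gives a $\mathbf c$ with edge less than $1-2^{-j}$ there. Apply the theorem with $\phi=1-2^{-j}$.

## 6. Exact Minimization

The learner of Section 5 makes errors that it could avoid. Breiman's framework instead selects a classifier with the smallest $Q$-error in a fixed ensemble $H$. We now impose this. The algorithm sees $H$ only through the classifiers selected, and ties go to the classifier listed first.

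### 6.1 Impartial Algorithms

Call an algorithm *impartial* if it gives equal weights to instances that have so far been misclassified by the same classifiers. With $P$ uniform, all of the algorithms in Breiman[1997] are impartial.

**Corollary 6.1** *Let $\varepsilon$ be rational. For arbitrarily large $N$ there is an ensemble with $\phi^*\le\varepsilon$, whose size does not depend on $N$, on which every impartial algorithm with $L$ levels has $P(\text{edge}(\mathbf c)\ge\phi)\ge e^{-\Delta L}/C$ at all times.*

proof: Write $\varepsilon=i/j$. Replace the instances of one block by groups of equal size, divisible by $j$. Put two kinds of classifier in $H$. The first kind are all those whose error set is a union of groups with $\mu(e)\ge\phi\mu(B)$. For the second kind, cut each group into $j$ equal parts, and take the $j$ classifiers that err on $i$ cyclically consecutive parts of every group. Equal votes on these show that $\phi^*\le\varepsilon$.

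As long as only the first kind have been selected, the weights are constant on groups. Then the second kind have error exactly $\varepsilon$, and Lemma 5.2 gives one of the first kind with smaller error. So the second kind are never selected, and a whole group has edge at least $\phi$.

Taking $L=1$ and $\phi>\alpha$ shows that the Ji-Ma weights can fail to bring $P(\text{edge}(\mathbf c)>\alpha)$ to zero, even when $\phi^*$ is arbitrarily small. Breiman's smoothing cannot be omitted.

### 6.2 Arbitrary Algorithms

An algorithm that is not impartial has two more devices. It can thin the light instances at random, and it can search over subsets of the heavy ones. The next result shows that these account for essentially all of the possible saving. VC-dimension refers to the family of error sets.

**Theorem 6.2** *Let $L^*$ be the least number of levels with which some algorithm of at most $T$ steps reaches $\text{top}(\mathbf c)<\phi$, with probability at least 1/2, on every ensemble having $\phi^*\le\varepsilon$ and VC-dimension at most $d$. If $d$ is large, $N\ge d$, and $(\log N)^5\le T\le e^d$, then*

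$$L^*=\frac1\Delta\log\frac d{\log T}+O(\log\log d).$$

*The constants depend only on $\varepsilon$ and $\phi$.*

proof: Put $\eta=1/\log d$.

*Lower bound.* We can assume that $L\le(\log d)/\Delta$. Use primes for the quantities belonging to $\varepsilon'=\varepsilon-2\eta$, so that $\Delta'L=\Delta L+O(1)$. Put

$$M=\lceil\eta^{-2}\log d\rceil,\qquad m=\lceil\eta^{-2}\log(TMd)\rceil.$$

Form a block $B$ for $\varepsilon'$, using the smallest allowed $n_1\ge Lm/\delta'$. Then $n_1=O(\log T\,\log^4d)$. So $|B|\le d$ provided that

$$\Delta L\le\log(d/\log T)-4\log\log d-O(1).$$

Assume this. All of our classifiers will be right outside $B$, so the VC-dimension is at most $d$.

Let $H_0$ consist of the classifiers with $e\subset B$ and $\mu(e)\ge\phi\mu(B)$. Let $G$ consist of $M$ random classifiers, each wrong at each instance of $B$ independently with probability $\varepsilon-\eta$. Let $H$ list $H_0$ and then $G$. Give equal votes to $G$. By Hoeffding's inequality, $\phi^*\le\varepsilon$ except with probability $de^{-2\eta^2M}\le1/d$.

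Run the algorithm on $H_0$ alone, and restrict its level sets to $B$. There are at most $Td$ such sets, and they are independent of $G$. Call one large if it has at least $m$ instances. Except with probability $TdMe^{-2\eta^2m}\le1/d$, every member of $G$ errs on at least an $\varepsilon'$ fraction of every large level set. Suppose that this holds.

At any step, take the set $e$ of Lemma 5.2 and remove from it the level sets that are not large. This removes $\mu$-measure at most $Lm/n_1\le\delta'$, so the result is in $H_0$. On each level set it makes no more errors than any member of $G$. Therefore the run on $H$ is the same as the run on $H_0$, and it ends with $\text{top}(\mathbf c)\ge\phi$.

Averaging over $G$ gives a fixed ensemble with $\phi^*\le\varepsilon$ on which the algorithm succeeds with probability at most $1/(d-1)$.

*Upper bound.* Put $a=\Delta(\varepsilon+\eta,\phi-\eta)=\Delta+O(\eta)$. The algorithm works in rounds, and each round gives one classifier vote one. Let $k(n)$ count the errors of these classifiers, and let $Q(n)$ be proportional to $e^{ak(n)}$.

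Suppose that each round finds a classifier whose expected $Q$-error, given the past, is at most $\varepsilon+\eta$. After $t$ rounds the expectation of $\sum_ne^{ak(n)}$ is at most $Ne^{(\phi-\eta)at}$. By Markov's inequality, $\text{top}(\mathbf c)\ge\phi$ has probability at most $Ne^{-\eta at}$. So $O(\log N\log d)$ rounds are enough. It remains to describe a round.

The values of $Q$ lie in a two-sided geometric progression with ratio $e^a$. Let $\lambda$ be its largest term not exceeding $c\eta^2/d$, where $c$ is a small constant. If $Q(n)\ge\lambda$, put $W(n)=Q(n)$. Otherwise, independently, put $W(n)=\lambda$ with probability $Q(n)/\lambda$ and $W(n)=0$ if not. Let $U$ be the set of instances raised to $\lambda$. Its expected size is at most $1/\lambda$.

We use the following standard bound (Boucheron, Bousquet and Lugosi[2005], Section 3). For sets $e$ from a family of VC-dimension at most $d$, a fixed finite set $U$, and independent random signs $\sigma_n$,

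$$E\max_e\Big|\sum_{n\in e\cap U}\sigma_n\Big|\le C_0\sqrt{d|U|},$$

where $C_0$ is an absolute constant. By symmetrization,

$$E\max_e|W(e)-Q(e)|\le2C_0\lambda\sqrt{d/\lambda}\le\eta/2.$$

So a minimizer of $W(e)$ has expected $Q$-error at most $\varepsilon+\eta$.

To find one, let $s=\lfloor\frac12\log_2T\rfloor$ and $Z=\{n:Q(n)>1/s\}$. Then $|Z|<s$ and $\lambda\le1/s$. For each $Y\subset Z$, make a trial step with vote zero. Use the weights $W$ outside $Z$, weight zero on $Z\setminus Y$, and on $Y$ a common weight larger than the sum of all the others. If every weight is zero, use $P$.

Let $h$ minimize $W(e)$, and consider the trial in which $Y$ is the part of $Z$ where $h$ is right. The classifier selected is right on $Y$ and does at least as well as $h$ outside $Z$. So it also minimizes $W(e)$. Repeat the trial that had the smallest $W$-error, this time with vote one.

A round has at most $2^s\le\sqrt T$ steps, so the total is at most $T$ for large $d$. The number of levels is at most

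$$2+\frac1a\log\frac1{s\lambda}=\frac1\Delta\log\frac d{\log T}+O(\log\log d).$$

## 7. Keeping and Dropping

Theorem 3.1 leaves a constant factor open, and for one level that factor is the whole question. A single step with $Q=P$ makes at most $\lfloor\varepsilon N\rfloor$ errors. We show that $T$ steps cannot be sure of saving more than $T$ of them. The proof also covers weights of bounded ratio, as when each instance may be repeated at most $K$ times. Here the learner is allowed to depend on the earlier steps.

**Theorem 7.1** *Let there be two classes and let $\varepsilon<1/2$. There is an $\varepsilon$-learner with the following property. If the nonzero weights at each step of an arcing algorithm are within a factor $K$ of each other, then after $T$ steps the number of training errors is at least*

$$\Big\lfloor\frac{\varepsilon N}{\varepsilon+K(1-\varepsilon)}\Big\rfloor-T.$$

*For one level this is $\lfloor\varepsilon N\rfloor-T$.*

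proof: Let $v$ be the integer part above, and assume that $v\ge1$. Split $\mathbf X$ into a set $V$ of size $v$ and its complement $A$. Then $Kv/|A|\le\varepsilon/(1-\varepsilon)<1$. The learner will make the failures on $V$ mirror the successes on $A$.

Define the score of an instance in $A$ as the total vote of the classifiers that get it right. Define the score of an instance in $V$ as the total vote of those that get it wrong. Let $F_A(x)$ and $F_V(x)$ be the fractions of the two sets with score at most $x$. We show that after $t$ steps

$$F_V(x)\le F_A(x)+t/v\quad\text{for all }x. \tag{7.1}$$

This holds at $t=0$. At the next step, let $S$ be the set of instances with positive weight. List each of $A$ and $V$ in order of increasing score. Let $\sigma(j/|A|)$ be the number of the first $j$ instances of $A$ that are in $S$, divided by $|A|$. Interpolate linearly, and put $\sigma(y)=0$ for $y\le0$. Both $\sigma(y)$ and $\tau(y)=y-\sigma(y)$ are nondecreasing.

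Choose $U\subset V$ so that, for every $j$, it contains exactly $\lfloor v\sigma((j-t)/v)\rfloor$ of the first $j$ instances of $V$. This is possible because these numbers start at zero and rise in steps of zero or one. The learner returns the error set $U\cup(A\setminus S)$.

Scale the nonzero weights to lie in $[1,K]$. The errors have weight at most $Kv\sigma(1)$. The correct instances have weight at least $|A|\sigma(1)$. So $Q(e)\le\varepsilon$.

If the classifier gets vote $b$, the scores rise by $b$ on $A\cap S$ and on $U$. The new distribution functions satisfy

$$F_A^{\rm new}(x)=\sigma(F_A(x-b))+\tau(F_A(x)),$$

$$F_V^{\rm new}(x)\le\sigma\big(F_V(x-b)-t/v\big)+\tau\big(F_V(x)-t/v\big)+(t+1)/v.$$

Since $\sigma$ and $\tau$ are nondecreasing, (7.1) holds at $t+1$.

At the end, let $x$ be half of the total vote. The instances of $A$ with score at most $x$ are errors, and so are the instances of $V$ with score above $x$. Their number is

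$$|A|F_A(x)+v(1-F_V(x))\ge v-T+(|A|-v)F_A(x)\ge v-T.$$

Comments: The nonzero weights of the ramp algorithm lie between $ae^{-a(L-1)}$ and $a$. Taking $L=1+\lfloor(\log K)/a\rfloor$ in Theorem 4.1, with $\phi=1/2$, gives training error $O(1/K)$. So the order in $K$ is correct.

## 8. Remarks

The grading of the weights is an essential part of arcing. With equal weights there may be almost no gain over a single classifier. Each further level is worth a factor $\beta^2$ in training error, and the geometric weights of constant-step arcing already collect that factor.

The requirement comes from voting. The branching programs of Mansour and McAllester[2002] need only balance the two classes at a node, which takes two levels, and they drive the training error to zero. A branching program can ignore a classifier on the instances that were dropped when it was grown. A vote must count it everywhere.

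These are worst case results about the training set. The lower bounds for algorithms that thin at random need a rich ensemble, and Theorem 6.2 says how rich. We have not determined the best constant in Theorem 3.1, or the smallest number of steps when the number of levels is close to its minimum.
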